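# An Exact Cardinality Bound and a Staircase Law for Shannon Strategies in Action-Dependent Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-distortion-cost function of source coding with action-dependent side information at the decoder is a minimum over Shannon strategies. With $k$ source letters and $m$ actions, $km+2$ strategies are known to suffice. This paper determines how far that number can be lowered, in the worst case over all problems with finite alphabets. For $k\ge2$, the exact number is $\min\{km+1,\,k(k+2)\}$. With fewer strategies, the worst-case rate loss follows a staircase. Let $\mu=\min\{k,m\}$, and fix $\theta\in(0,1)$ such that $1/\theta$ is not an integer. With $\lceil k\mu^{\theta}\rceil$ strategies, the loss tends to $\log_2\lceil1/\theta\rceil$ bits as $\mu\to\infty$. Moreover, for every number $N\ge k+3$ of strategies, it is within an absolute constant of $\log_2\big(1+\log_2\mu/\log_2(2N/k)\big)$. The upper bounds on the loss rest on a list version of the strong functional representation lemma. The lower bounds use a uniform source, Hamming distortion and erased side information.

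## I. Introduction

Permuter and Weissman [1] characterized the trade-off among rate, distortion and cost for a decoder whose actions control its side information. Trillingsgaard, Simeone, Popovski and Larsen [2] expressed this trade-off in terms of Shannon strategies, extending the Wyner-Ziv formulation of [3]. They also gave a Blahut-Arimoto algorithm and a code that multiplexes one Wyner-Ziv code per action. In that design, the number of strategies in use is the total alphabet size of the component codes. For $k$ source letters and $m$ actions, [2, Proposition 1] bounds it by $km+2$. Here we ask how many strategies are really needed, and what is lost by using fewer.

The bound $km+2$ comes from [1, Lemma 1]; the value $km+1$ is also stated in the text of the arXiv version of [1]. Neither paper gives a lower bound. For other problems, Jana [5] sharpened cardinality bounds in multiterminal source coding, and Benger, Asoodeh and Chen [4] proved that the classical bound for the information bottleneck is tight. Our first result is that, for $k\ge2$ and in the worst case over finite-alphabet problems, exactly $\min\{km+1,k(k+2)\}$ strategies and $\min\{m,k+2\}$ component codes are needed.

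Our second and main result concerns smaller sets of strategies. Approximation with a small auxiliary alphabet was studied for the information bottleneck in [6]. In the present problem, the worst-case loss is asymptotically a step function of the number $N$ of strategies. For $k=m\to\infty$, it behaves as follows.

| Number of strategies | Worst-case loss in bits |
|---|---|
| $N\ge k^2+1$ | $0$ |
| $k^{3/2}\ll N\ll k^2$ | $1+o(1)$ |
| $k^{4/3}\ll N\ll k^{3/2}$ | $\log_2 3+o(1)$ |
| $k^{5/4}\ll N\ll k^{4/3}$ | $2+o(1)$ |
| $k+3\le N=O(k)$ | $\log_2\log_2 k+O(1)$ |

Thus $k^{1.99}$ strategies are, asymptotically and in the worst case, no better than $k^{1.51}$.

The closest earlier tool is the strong functional representation lemma of Li and El Gamal [9], which builds on [7], [8] and whose optimal constant was found in [10]. It writes a channel as a mixture of deterministic maps, at an excess of $\log(I+1)+O(1)$ bits over its mutual information $I$. The logarithm is known to be necessary [8], [9]. That lemma corresponds to the last row of the table. For the other rows, we prove a version in which each input is mapped to a list of outputs, and we construct an example that matches it on every step.

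Section II recalls the model. Section III gives the exact number of strategies. Section IV states the results on the rate loss and proves the upper bounds, and Section V presents the example that proves the lower bounds.

### A. Notation

Logarithms are to base 2, $h$ is the binary entropy function, and $[a,b]$ is the set of integers from $a$ to $b$. The mutual information of a channel $V$ with input pmf $P_X$ is $I(P_X,V)$. We use two standard facts.

* **(F1)** Consider a nonempty bounded polytope defined by $w\ge0$ and $n$ further linear equalities or inequalities. A continuous concave function attains its minimum at a vertex, and a vertex has at most $n$ nonzero coordinates.
* **(F2)** A nonnegative integer random variable with mean at most $x$ has entropy at most $g(x)=(1+x)\log(1+x)-x\log x\le\log(1+x)+\log e$. Hence any integer random variable $F$ satisfies $H(F)\le\Pr[F\ne0]+g(\mathbb E|F|)$.

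## II. Background

### A. System Model

A memoryless source with pmf $P_X>0$ is described to a decoder at rate $R$. From the message, the decoder selects a sequence of actions. It then observes the output of a memoryless channel $P_{Y|X,A}$ and reconstructs the source. The average distortion $d(x,\hat x)\ge0$ must not exceed $D\ge0$, and the average action cost $\Delta(a)\ge0$ must not exceed $C\ge0$.

As in [2], the functions $d$ and $\Delta$ are finite, some action has zero cost, and every source letter has a reconstruction with zero distortion. We call $(P_X,P_{Y|X,A},d,\Delta,D,C)$ a *$(k,m)$-problem* if $|\mathcal X|\le k$ and $|\mathcal A|\le m$. The alphabets $\mathcal Y$ and $\hat{\mathcal X}$ are finite but otherwise arbitrary. Throughout, $\mu=\min\{k,m\}$.

### B. Rate-Distortion-Cost Function

A Shannon strategy $t$ consists of an action $\mathrm a(t)$ and a map $y\mapsto t(y)\in\hat{\mathcal X}$. A *test channel* is a conditional pmf $P=P_{T|X}$ on strategies. It induces $A=\mathrm a(T)$ and the joint pmf $P_X(x)P(t|x)P_{Y|X,A}(y|x,\mathrm a(t))$. It is *feasible* if $\mathbb E\,d(X,T(Y))\le D$ and $\mathbb E\,\Delta(A)\le C$. Its *rate* is

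$$r(P)=I(X;A)+I(X;T|Y,A)=H(X)-I(X;Y|A)-H(X|T,Y).\tag{1}$$

The rate is convex in $P$, because $H(Y|A)$ and $H(X|T,Y)$ are concave and $H(Y|X,A)$ is linear.

**Lemma 1** ([1, Theorem 1], [2, Proposition 1]). *The rate-distortion-cost function $R(D,C)$ is the minimum of $r(P)$ over feasible test channels.*

### C. Limited Sets of Strategies

The *size* of a test channel is the number of strategies with positive probability. For $N\ge k$, let $R_N(D,C)$ be the minimum rate of a feasible test channel of size at most $N$. Such channels exist, and they form a compact set. The worst-case loss is

$$G(k,m,N)=\sup_{(k,m)\text{-problems}}\big[R_N(D,C)-R(D,C)\big].$$

Equivalently, $R_N$ is obtained from the formula of [1] by requiring $|\mathcal U|\le N$, where the action is a function of the auxiliary variable $U$. Indeed, each value of $U$ defines a strategy, and merging values that define the same strategy cannot increase (1).

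## III. The Exact Number of Strategies

We first relate the size of a test channel to the support of $P_{X,A}$.

**Lemma 2.** *For every test channel there is another with the same $P_{X,A}$, with no larger rate or distortion, and of size at most $|\operatorname{supp}P_{X,A}|+1$.*

*Proof.* Keep the posteriors $P_{X|T}(\cdot|t)$ fixed, and vary the weights $w_t=P_T(t)$. Preserving $P_{X,A}$ takes one linear equation for each point of its support, and it fixes $I(X;Y|A)$. The distortion and $H(X|T,Y)$ are linear in $w$. Minimize (1) subject to these equations and to one inequality on the distortion, and apply (F1). ∎

**Proposition 1.** *Let $k\ge2$ and $m\ge1$. Every $(k,m)$-problem has an optimal test channel that uses at most*

$$N^*(k,m)=\min\{km+1,\;k(k+2)\}$$

*strategies and at most $\min\{m,k+2\}$ actions. There is a $(k,m)$-problem in which every optimal test channel uses at least these numbers of strategies and actions.*

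*Proof.* For $m\le k+1$ we have $N^*=km+1$, and the upper bound follows from Lemma 2.

For $m\ge k+2$, start from an optimal test channel and vary the weights $w_t$, keeping both $P_{X|T}$ and $P_{X|A}$ fixed. By (1), the rate is then the linear function

$$H(X)-\sum_t w_t\big[I(X;Y|A=\mathrm a(t))+H(X|Y,T=t)\big].$$

First, allow only a common rescaling of the weights within each action. There are $k$ constraints for $P_X$ and two for distortion and cost. By (F1), some optimal solution uses $m'\le k+2$ actions.

Next, vary the individual weights within these $m'$ actions. Keeping $P_{X|A=a}$ fixed takes $k-1$ homogeneous linear equations per action. By (F1), some optimal solution has size at most $m'(k-1)+k+2\le k(k+2)$.

The matching problem is constructed in Appendix A. ∎

*Remark.* The quadratic growth is caused by the dependence of the actions on the source. If $A$ must be independent of $X$, the $k$ constraints for $P_X$ reduce to one. The same proof then gives three actions and $3k$ strategies.

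## IV. Rate Loss with Fewer Strategies

The next proposition locates the steps of the staircase, each to within a constant factor.

**Proposition 2.** *For every $\varepsilon>0$ there is a constant $c$, depending only on $\varepsilon$, such that the following hold for all positive integers $k,m,s$ and all $N\ge k$.*

1. *If $N\ge c\,k\mu^{1/s}$, then $G(k,m,N)\le\log s+\varepsilon$.*
2. *If $N\le k\mu^{1/s}/c$, then $G(k,m,N)\ge\log(s+1)-\varepsilon$.*

Fix $\theta\in(0,1)$ with $1/\theta\notin\mathbb Z$. Applying part 1 with $s=\lceil1/\theta\rceil$ and part 2 with $s=\lceil1/\theta\rceil-1$ gives

$$G\big(k,m,\lceil k\mu^\theta\rceil\big)\longrightarrow\log\lceil1/\theta\rceil\qquad\text{as }\mu\to\infty.$$

The following estimate is not asymptotic, and it holds down to $k+3$ strategies.

**Proposition 3.** *Let $N\ge k+3$ and $\ell=\log(2N/k)$. Every $(k,m)$-problem satisfies*

$$R_N(D,C)\le R(D,C)+\log\Big(1+\frac{\min\{R(D,C),\log\mu\}}{\ell}\Big)+14.\tag{2}$$

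*Moreover,*

$$G(k,m,N)\ge\log\Big(1+\frac{\log\mu}{\ell}\Big)-7.\tag{3}$$

The rest of this section proves part 1 of Proposition 2 and the bound (2).

### A. Representation by Lists

Consider a pair $(X,A)$ on finite alphabets with positive marginals, and let $\rho(x,a)=P_{A|X}(a|x)/P_A(a)$. Fix an integer $B\ge2$ and a real number $u\ge1$. Define the *level* of a pair with $\rho(x,a)>0$ as

$$j(x,a)=\big\lceil\log_B\big(u\rho(x,a)\big)\big\rceil,\qquad\text{and let } J=j(X,A).$$

**Lemma 3.** *For every integer $K\ge1$, there is a random channel $V$ from $\mathcal X$ to $\mathcal A$ such that*

1. *$\mathbb E\,V=P_{A|X}$;*
2. *each pmf $V(\cdot|x)$ has at most $KB$ nonzero entries;*
3. *$\mathbb E\,I(P_X,V)\le I(X;A)+H(J)+\eta_K$.*

*Here $\eta_K$ depends only on $K$, with $\eta_1<4.25$ and $\eta_K\to0$ as $K\to\infty$.*

*Proof.* See Appendix B. ∎

The excess is therefore essentially the entropy of the level, which we bound next.

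**Lemma 4.** *Let $|\mathcal X|\le k$ and $|\mathcal A|\le m$.*

1. *If $u=1$, then $H(J)\le\log\big(1+I(X;A)/\log B\big)+4.1$.*
2. *If $B\ge u^2\mu^{1/s}$ for an integer $s\ge1$, then $H(J)\le\log s+4/u+g(4/u)$.*

*Proof.* Write $\rho=\rho(X,A)$. We have

$$\mathbb E[1/\rho]\le1,\qquad \mathbb E\,\rho=\sum_{x,a}P(x|a)P(a|x)\le\mu.$$

For part 1, the inequality $\ln t\le t/e$ gives $\mathbb E|\log\rho|\le I(X;A)+2(\log e)/e$. Since $|J|\le1+|\log\rho|/\log B$, it follows that

$$1+\mathbb E|J|\le3.07\,\big(1+I(X;A)/\log B\big).$$

Now apply (F2), noting that $1+\log e+\log3.07<4.1$.

For part 2, let $i\ge0$. The event $J\le-i$ implies $1/\rho\ge uB^i$, and the event $J\ge s+1+i$ implies $\rho>\mu uB^i$. By Markov's inequality, each has probability at most $B^{-i}/u$. Let $J_0$ be the point of $[1,s]$ nearest to $J$, and let $F=J-J_0$. Then

$$\Pr[F\ne0]\le\mathbb E|F|\le\sum_{i\ge0}2B^{-i}/u\le4/u.$$

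The claim follows from $H(J)\le H(J_0)+H(F)$ and (F2). ∎

### B. From Lists to Test Channels

Fix an optimal test channel and discard the actions that it does not use. Let $(X,A)$ and $P_{T|X,A}$ refer to this channel. For any channel $V$ whose support lies in that of $P_{A|X}$, define

$$P_V(t|x)=V(\mathrm a(t)|x)\,P_{T|X,A}(t|x,\mathrm a(t)).$$

The distortion and cost of $P_V$ are linear in $V$. Its rate is $I(P_X,V)+\Phi(V)$, where

$$\Phi(V)=I(X;T|Y,A)=H(T|Y,A)-H(T|X,A)$$

is evaluated under $P_V$. The first entropy is concave in $V$ and the second is linear, so $\Phi$ is concave.

Take $V$ from Lemma 3. By property 1, its support lies in that of $P_{A|X}$ almost surely, and both constraints hold on average. By Jensen's inequality and property 3,

$$\mathbb E\,r(P_V)\le R(D,C)+H(J)+\eta_K.$$

By Carathéodory's theorem, the mean of the triple (rate, distortion, cost) is a convex combination of its values at four realizations of $V$. Let $\bar V$ be the same combination of these realizations. Then $P_{\bar V}$ is feasible, each $\bar V(\cdot|x)$ has at most $4KB$ nonzero entries, and convexity gives

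$$r(P_{\bar V})\le R(D,C)+H(J)+\eta_K.\tag{4}$$

Lemma 2 now yields

$$R_N(D,C)\le R(D,C)+H(J)+\eta_K\qquad\text{for all }N\ge4KBk+1.\tag{5}$$

### C. Proof of the Upper Bounds

*Proof of Proposition 2, part 1.* Choose $u\ge2$ and $K$ such that $\eta_K+4/u+g(4/u)\le\varepsilon$, and set $B=\lceil u^2\mu^{1/s}\rceil$. Then $4KBk+1\le9Ku^2k\mu^{1/s}$. By (5) and Lemma 4, any $c\ge9Ku^2$ works. ∎

*Proof of (2).* Take $K=u=1$ and write $I=I(X;A)$, so that $I\le\min\{R(D,C),\log\mu\}$. Lemmas 3 and 4 give

$$H(J)+\eta_1\le\log(1+I/\log B)+8.4.$$

Suppose first that $N\ge10k$, and set $B=\lfloor N/(5k)\rfloor\ge2$. Then $4Bk+1\le N$. Also $2N/k<10(B+1)\le B^5$, so $\ell\le5\log B$. By (5), the loss is at most $\log(1+I/\ell)+\log5+8.4$.

Suppose next that $k+3\le N<10k$, so that $\ell<5$, and set $B=2$. Define

$$\Psi(V)=r(P_V)+H(A|X)=H(A)+\Phi(V),$$

with all terms evaluated under $P_V$. This function is concave in $V$ and is at least $r(P_V)$. Each $\bar V(\cdot|x)$ has at most eight nonzero entries, so (4) gives

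$$\Psi(\bar V)\le R(D,C)+\log(1+I)+11.4.$$

Minimize $\Psi$ over the channels $V$ that are supported within $\operatorname{supp}P_{A|X}$ and for which $P_V$ is feasible. By (F1), some minimizer has at most $k+2$ nonzero entries in total. Lemma 2 turns it into a feasible test channel of size at most $k+3$. The loss is at most $\log(1+I/\ell)+\log5+11.4$, and $\log5+11.4<14$. ∎

## V. A Matching Example

We use side information that reveals the source only on a subset of its alphabet. For $S\subseteq\mathcal X$ and $p\in(0,1)$, the *$(S,p)$-channel* outputs an erasure $\mathrm e$ if $X\notin S$. If $X\in S$, it outputs $X$ with probability $1-p$ and $\mathrm e$ with probability $p$.

### A. The Tree Problem

Fix integers $s\ge1$, $b\ge4$ and $n\ge1$, and consider the complete $b$-ary tree of depth $s$. Each node at depth $j\in[0,s]$ holds $n_j=nb^{s-j}$ source letters of its own. The source is uniform on all

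$$k_0=(s+1)\,n\,b^s$$

letters. The actions are the $b^s$ leaves, and they have zero cost. Action $a$ selects the $(S_a,p)$-channel, where $S_a$ consists of the letters on the path from the root to $a$. The distortion is Hamming, and $D=C=0$.

The idea is that an action used with few strategies can serve only one depth efficiently. The action then reveals the depth of the source letter, which wastes $\log(s+1)$ bits. Examples with equal mass on many scales also underlie the lower bounds in [8], [9], which concern deterministic maps.

**Proposition 4.** *For the tree problem and every $N\ge k_0$,*

$$R_N(0,0)-R(0,0)\ge(1-p)\left[\log(s+1)-2\log\left(1+3\Big(\frac{N}{k_0b}\Big)^{1/4}+\frac1{\sqrt n}\right)\right].\tag{6}$$

*Proof.* Every feasible test channel has $H(X|T,Y)=0$, so its rate is $\log k_0-I(X;Y|A)$. Let $\tilde Y=X$ if $X\in S_A$, and let $\tilde Y=\mathrm e$ otherwise. The output $Y$ is obtained by replacing $\tilde Y$ with $\mathrm e$, independently and with probability $p$. Revealing whether this replacement took place gives

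$$I(X;Y|A)\le(1-p)H(\tilde Y|A),\tag{7}$$

with equality if $X\in S_A$ almost surely. In this proof, $J$ denotes the depth of $X$.

Without a limit on the size, choose $A$ uniformly among the leaves below the node of $X$, and use the strategy that always outputs $X$. Then $P(x|a)=1/((s+1)n_j)$ for every letter $x\in S_a$ of depth $j$. Hence

$$R(0,0)\le\log k_0-(1-p)\big[\log(s+1)+\mathbb E\log n_J\big].\tag{8}$$

Now take any feasible test channel of size at most $N$. An erasure has positive probability for every pair $(x,a)$, so $P(x,t)>0$ forces $t(\mathrm e)=x$. Therefore $|\operatorname{supp}P_{X,A}|\le N$. By Jensen's inequality,

$$H(\tilde Y|A)-\mathbb E\log n_J\le2\log\mathbb E\Big[\big(n_J\,P(\tilde Y|A)\big)^{-1/2}\Big].\tag{9}$$

Since $n_J\ge n$, the event $\tilde Y=\mathrm e$ contributes at most $n^{-1/2}\sum_aP_A(a)\sqrt{\Pr[\tilde Y=\mathrm e|A=a]}\le n^{-1/2}$ to the last expectation.

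To bound the remaining contribution, consider the letters $x\in S_a$ of depth $j$ with $P_{X,A}(x,a)>0$. Let $f_{a,j}n_j$ be their number, and let $w_{a,j}$ be the sum of $P_{X,A}(x,a)$ over them. Let $\kappa_j=n_j/k_0=b^{-j}/(s+1)$ be the probability of a node at depth $j$. Then

$$f_{a,j}\le1,\qquad w_{a,j}\le\min\{P_A(a),\kappa_j\},\qquad\sum_{a,j}w_{a,j}\le1,\qquad\sum_{a,j}\kappa_jf_{a,j}\le\frac N{k_0}.$$

By the Cauchy-Schwarz inequality, the pair $(a,j)$ contributes at most $\sqrt{P_A(a)f_{a,j}w_{a,j}}$. Put $\lambda=\sqrt{k_0b/N}$, and divide the pairs into three classes.

* **$P_A(a)>\lambda\kappa_j$.** The contribution is at most $P_A(a)\sqrt{\kappa_j/P_A(a)}$. For fixed $a$, these bounds start below $P_A(a)\lambda^{-1/2}$ and decrease geometrically in $j$ with ratio $b^{-1/2}\le1/2$. The total is at most $2\lambda^{-1/2}$.
* **$\lambda\kappa_j/b<P_A(a)\le\lambda\kappa_j$.** For each $a$, at most one depth $j$ is in this class, and it contributes at most $P_A(a)$. The total is at most $1$.
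* **$P_A(a)\le\lambda\kappa_j/b$.** By the Cauchy-Schwarz inequality, the total is at most
$$\Big(\sum_{a,j}w_{a,j}\Big)^{1/2}\Big(\frac\lambda b\sum_{a,j}\kappa_jf_{a,j}\Big)^{1/2}\le\lambda^{-1/2}.$$

The expectation on the right of (9) is thus at most $1+3\lambda^{-1/2}+n^{-1/2}$. Combining this with (7) and (8) proves (6). ∎

*Remark.* The loss is not confined to $D=0$. By compactness, $\liminf_{D\downarrow0}R_N(D,0)\ge R_N(0,0)$, while $R(D,0)\le R(0,0)$. For each fixed tree problem, (6) therefore holds up to any given tolerance for all sufficiently small $D>0$.

### B. Proof of the Lower Bounds

Suppose that $(s+1)b^s\le\mu$, and set $n=\lfloor k/((s+1)b^s)\rfloor\ge1$. The tree problem is then a $(k,m)$-problem with $k/2\le k_0\le k$. Letting $p\to0$ in (6) gives

$$G(k,m,N)\ge\log(s+1)-2\log\left(1+3\Big(\frac{2N}{kb}\Big)^{1/4}+\frac1{\sqrt n}\right).\tag{10}$$

*Proof of Proposition 2, part 2.* Let $n_0$ be a positive integer and let $c\ge16n_0^2$. The hypothesis and $N\ge k$ imply $\mu^{1/s}\ge c$. Set

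$$b=\Big\lfloor\frac{\mu^{1/s}}{2n_0}\Big\rfloor\ge\frac{\mu^{1/s}}{4n_0}\ge4.$$

Then $(s+1)n_0b^s\le(2n_0b)^s\le\mu$, so (10) applies with $n\ge n_0$. Moreover, $2N/(kb)\le8n_0/c\le1/(2n_0)$. The term subtracted in (10) is therefore at most $\varepsilon$ once $n_0$ is large enough in terms of $\varepsilon$ alone. ∎

*Proof of (3).* Set $b=\lceil4N/k\rceil$ and $s=\lfloor\log\mu/\log(2b)\rfloor$. Since $\ell\ge1$, we have $\log(2b)\le\ell+\log5\le4\ell$. Hence

$$1+\frac{\log\mu}{\ell}\le5(s+1).$$

If $s=0$, the right side of (3) is negative and there is nothing to prove. Otherwise $(s+1)b^s\le(2b)^s\le\mu$, and (10) gives

$$G(k,m,N)\ge\log(s+1)-2\log\big(2+3\cdot2^{-1/4}\big)\ge\log(s+1)-4.4.$$

Since $\log5+4.4<7$, the bound follows. ∎

## VI. Conclusion

For $k\ge2$, the bound of $km+2$ Shannon strategies can be lowered to $\min\{km+1,k(k+2)\}$ and no further. Below this number, the worst-case loss rises from $\log s$ to $\log(s+1)$ bits as the number of strategies falls through the order $k\mu^{1/s}$. These are worst-case statements, and the examples use up to $k+1$ side-information letters. We have not determined the shape of each transition, or the worst case when $|\mathcal Y|$ is fixed.

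## Appendix A: Proof of Tightness in Proposition 1

The costs will be chosen so that all actions are equally attractive. Linear independence will then force an optimal test channel to use all of them. For $m\le k+1$, one more strategy is forced by time sharing with a uniform posterior, a mechanism that also appears in [4].

**The channels.** Let $\mathcal X=[1,k]$. Action $a\in[1,k]$ selects the $(\mathcal X\setminus\{a\},p)$-channel, where $p\le\exp(-k)$ is fixed below. Actions $k+1$ and $k+2$ select the $(\mathcal X,1/2)$-channel and the $(\mathcal X,1/3)$-channel.

For an input pmf $\pi$, let $I_a(\pi)$ be the mutual information of channel $a$, and let $\alpha_a(\pi)$ be the probability of the output $\mathrm e$. For $\beta\ge0$, define

$$\gamma_a=\max_\pi\big[I_a(\pi)+\beta\alpha_a(\pi)\big].$$

We show that the maximizer $\pi_a$ is unique, and we write $\alpha_a=\alpha_a(\pi_a)$.

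For $a>k$, we have $I_a(\pi)=(1-\alpha_a)H(\pi)$, so $\pi_a$ is uniform.

For $a\le k$, put $z=1-\pi(a)$ and $y=(1-p)z$. For given $z>0$, the objective is largest exactly when $\pi$ is uniform on $\mathcal X\setminus\{a\}$. It then equals

$$h(y)+y\log(k-1)-\frac{y\,h(p)}{1-p}+\beta(1-y).$$

This function is strictly concave, and its derivative vanishes when

$$\frac1z=1-p+\frac{\omega}{k-1},\qquad\text{where }\omega=2^\beta p^{-p/(1-p)}.$$

Since $\omega\ge1+p\ln(1/p)\ge1+kp$, the solution satisfies $0<z<(k-1)/k$. Thus $\pi_a$ is unique, has full support, and is continuous in $\beta$. Its entry at $a$ exceeds its other entries, which are all equal. Consequently, $\pi_1,\dots,\pi_k$ are linearly independent, and their average is uniform. By symmetry, $\gamma_a=\gamma_1$ and $\alpha_a=\alpha_1$ for $a\le k$.

At $\beta=0$, we have $I_1(\pi_1)\to\log k$ as $p\to0$. Fix $p$ so small that $I_1(\pi_1)>\frac{k-1}k\log k$ at $\beta=0$. Recall that $1-\alpha_1=y<(k-1)/k$ and that $1/2\le(k-1)/k$. By continuity, all sufficiently small $\beta>0$ satisfy

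$$\gamma_1>\gamma_{k+1},\qquad\gamma_1-\beta\alpha_1-(1-\alpha_1)\log k>0.\tag{11}$$

These inequalities have two consequences.

* **(L1)** The vectors $(\pi_a,\gamma_a)$, $a\in[1,k+1]$, are linearly independent.
* **(L2)** The vectors $(\pi_a,\gamma_a,\alpha_a)$, $a\in[1,k+2]$, are linearly independent.

To see this, consider a linear relation with coefficients $\lambda_a$. Its first $k$ coordinates force $\lambda_1=\dots=\lambda_k$ and $\sum_a\lambda_a=0$. Then (L1) follows from $\gamma_1\ne\gamma_{k+1}$. For (L2), the relation gives

$$\sum_a\lambda_a\big[\gamma_a-\beta\alpha_a-(1-\alpha_a)\log k\big]=0.$$

The bracket vanishes for $a>k$ and is positive for $a\le k$, so $\lambda_1=0$. Since $\alpha_{k+1}\ne\alpha_{k+2}$, the last two coefficients also vanish.

**The distortion.** For small $\delta>0$, set

$$\beta=-\log(1-\delta),\qquad\sigma=\log\frac{(1-\delta)(k-1)}{\delta}>0.$$

For $\hat x\in\mathcal X$, let $f_{\hat x}$ be the pmf with mass $1-\delta$ at $\hat x$ and mass $\delta/(k-1)$ at every other letter. These $k$ pmfs are linearly independent, and their average $f_*$ is uniform.

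If $m\ge k+2$, use Hamming distortion with $\hat{\mathcal X}=\mathcal X$. If $m\le k+1$, add a reconstruction letter $*$ with $d(x,*)=d_*=(\log k-\beta)/\sigma$ for all $x$. We have $d_*>\delta$, because $\beta+\sigma\delta=H(f_1)<\log k$. In both cases,

$$-\log f_{\hat x}(x)=\beta+\sigma d(x,\hat x)\qquad\text{for all }x\in\mathcal X,\ \hat x\in\hat{\mathcal X}.\tag{12}$$

Let $\tilde\pi_a$ be the posterior of the input of channel $a$ given an erasure, under the input pmf $\pi_a$. Its entries remain bounded away from zero as $\delta\to0$. Fix $\delta$ so small that (11) holds and all these entries exceed $\delta/(k-1)$. Then there is a unique decomposition

$$\tilde\pi_a=\sum_{\hat x\in\mathcal X}\theta_a(\hat x)f_{\hat x},\qquad\text{and all }\theta_a(\hat x)>0.\tag{13}$$

**The problem.** Keep the first $m'=\min\{m,k+2\}$ actions. Let $\gamma_{\min}$ be the smallest $\gamma_a$ among them, and set $\Delta(a)=\gamma_a-\gamma_{\min}$. Let $P_X$, $C$ and $\bar\alpha$ be the averages of $\pi_a$, $\Delta(a)$ and $\alpha_a$ over these actions. Set

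$$D=\delta\bar\alpha+(d_*-\delta)v.$$

Here $v=0$ if $m\ge k+2$. If $m\le k+1$, choose $v$ with $0<v<\min_{a,\hat x}k\alpha_a\theta_a(\hat x)/m$.

An unerased output determines $X$. By (12) and the nonnegativity of divergence, every test channel therefore satisfies

$$H(X|T,Y)\le\beta\Pr[Y=\mathrm e]+\sigma\,\mathbb E\,d(X,T(Y)).$$

By (1) and the definition of $\gamma_a$, every feasible test channel satisfies

$$r(P)\ge H(X)-\gamma_{\min}-C-\sigma D.\tag{14}$$

Equality holds if and only if the following three conditions are met.

* **(E1)** $P_{X|A=a}=\pi_a$ for every action in use.
* **(E2)** $P_{X|T=t,Y=\mathrm e}=f_{t(\mathrm e)}$ for every strategy in use, and there is no distortion when $Y\ne\mathrm e$.
* **(E3)** The distortion equals $D$ and the cost equals $C$.

These conditions can be met. Take $A$ uniform, with $P_{X|A=a}=\pi_a$. If $v>0$, modify (13) for $a=1$ by giving weight $mv/\alpha_1$ to $f_*$ and subtracting $mv/(k\alpha_1)$ from each other weight. Given $(x,a)$, select $\hat x$ with probability $\theta_a(\hat x)f_{\hat x}(x)/\tilde\pi_a(x)$. Then use the strategy with action $a$ that outputs $\hat x$ on an erasure and copies $Y$ otherwise. This test channel satisfies (E1)–(E3), and hence so does every optimal test channel.

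**Counting the strategies.** Consider any optimal test channel. By (E2), its distortion is

$$\delta\Pr[Y=\mathrm e]+(d_*-\delta)\Pr[Y=\mathrm e,\ T(\mathrm e)=*].\tag{15}$$

Suppose that $m\ge k+2$. By (E1), (E3) and (15),

$$\sum_aP_A(a)\,(\pi_a,\gamma_a,\alpha_a)=(P_X,\ C+\gamma_{\min},\ \bar\alpha).$$

By (L2), $P_A$ is uniform. By (E2) and the uniqueness in (13),

$$\Pr[T(\mathrm e)=\hat x\mid A=a,Y=\mathrm e]=\theta_a(\hat x)>0\qquad\text{for all }a,\hat x.$$

Each of the $k+2$ actions thus uses at least $k$ strategies.

Suppose that $m\le k+1$. Now (E1), (E3) and (L1) show that $P_A$ is uniform. Hence $\Pr[Y=\mathrm e]=\bar\alpha$, and (15) gives $\Pr[Y=\mathrm e,\ T(\mathrm e)=*]=v>0$. At least one strategy therefore has $t(\mathrm e)=*$. For every $a$ and every $\hat x\in\mathcal X$, (E2) and (13) give

$$\begin{aligned}\Pr[T(\mathrm e)=\hat x\mid A=a,Y=\mathrm e]&=\theta_a(\hat x)-\tfrac1k\Pr[T(\mathrm e)=*\mid A=a,Y=\mathrm e]\\&\ge\theta_a(\hat x)-\frac{mv}{k\alpha_a}>0.\end{aligned}$$

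This accounts for $km$ further strategies. ∎

## Appendix B: Proof of Lemma 3

The construction slices the information density into levels, as in information-spectrum methods [11]. It also accepts a whole batch of samples before selecting one of them, as in ensemble rejection sampling [12]. A stopping rule bounds the list size while keeping the output distribution exact.

**Tickets.** Let $\mathcal J$ be the finite set of values of $J$. Put $b_j=B^j/u$, and choose an integer $M\ge\sum_{j\in\mathcal J}b_j$. A random *ticket* $\xi$ equals $(a,j)\in\mathcal A\times\mathcal J$ with probability $P_A(a)b_j/M$, and it is blank with the remaining probability.

The value of a ticket for the letter $x$ is $v_x(a,j)=\rho(x,a)/b_j$ if $\rho(x,a)>0$ and $j=j(x,a)$. All other tickets have value zero. Nonzero values lie in the real interval $(1/B,1]$. Moreover,

$$\mathbb E\big[v_x(\xi)\,\mathbf 1\{\xi=(a,j(x,a))\}\big]=\frac{P_{A|X}(a|x)}M,\qquad\mathbb E\,v_x(\xi)=\frac1M.\tag{16}$$

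**Rounds.** A *round* consists of $KM$ independent tickets $\xi_1,\dots,\xi_{KM}$ and an independent variable $U$ that is uniform between $0$ and $K+1$. Let $\tau_x$ be the first index at which the running sum of the values $v_x(\xi_i)$ reaches $K$, with $\tau_x=KM$ if it never does. Set

$$S_x=\sum_{i\le\tau_x}v_x(\xi_i)<K+1.$$

The values before index $\tau_x$ sum to less than $K$, so fewer than $KB$ of them are nonzero. Hence at most $KB$ terms of $S_x$ are nonzero.

The sum $\Sigma$ of all $KM$ values has mean $K$ and variance at most $K$. Since $S_x\ge\min\{\Sigma,K\}$,

$$\mathbb E\,S_x\ge K-\tfrac12\mathbb E|\Sigma-K|\ge K-\tfrac12\sqrt K.\tag{17}$$

The round is *accepted* for $x$ if $U<S_x$. This happens with probability

$$\frac{\mathbb E\,S_x}{K+1}\ge q_K:=\frac{K-\sqrt K/2}{K+1}.$$

**The random channel.** Let $Z$ be an infinite sequence of independent rounds, independent of $X$. Given $X=x$ and $Z$, let $\Gamma$ be the index of the first round accepted for $x$. In that round, select a position $\Lambda=i\le\tau_x$ with probability $v_x(\xi_i)/S_x$. Denote the selected ticket by $(A',J')$, and let $V(\cdot|x)$ be the conditional pmf of $A'$ given $X=x$ and $Z$. Property 2 holds by construction.

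For a bounded function $\phi$ of the tickets of a round and a position, the probabilities of acceptance and selection combine to give

$$\mathbb E\big[\phi(\text{round }\Gamma,\Lambda)\,\big|\,X=x\big]=\frac1{\mathbb E\,S_x}\,\mathbb E\sum_{i\le\tau_x}v_x(\xi_i)\,\phi(\text{round},i).\tag{18}$$

The event $\{i\le\tau_x\}$ is independent of $\xi_i$. Hence, if $\phi$ depends only on the selected ticket, the right side of (18) equals $\mathbb E[v_x(\xi)\phi(\xi)]/\mathbb E\,v_x(\xi)$. By (16), the triple $(X,A',J')$ has the same distribution as $(X,A,J)$. This proves property 1.

Let $S$ denote the value of $S_X$ in round $\Gamma$. Applying (18) with $\phi=\mathbf 1\{S_x>0\}/S_x$ gives $\mathbb E[1/S\mid X=x]\le1/\mathbb E\,S_x$. By (17) and Jensen's inequality,

$$\mathbb E\log\frac KS\le-\log\Big(1-\frac1{2\sqrt K}\Big).\tag{19}$$

Also $\mathbb E\,\Gamma\le1/q_K$, so $H(\Gamma)\le g(1/q_K-1)$ by (F2).

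**The mutual information.** Given $Z$, define a finite measure on pairs of a round index and a position by

$$Q_Z(\nu,i)=P_\Gamma(\nu)\,\frac{P_J(j)}{Kb_j}$$

if ticket $i$ of round $\nu$ has second component $j$, and by $Q_Z(\nu,i)=0$ if that ticket is blank. Its total mass $\|Q_Z\|$ satisfies

$$\mathbb E\|Q_Z\|=KM\sum_{j\in\mathcal J}\frac{b_j}M\cdot\frac{P_J(j)}{Kb_j}=1.$$

For any discrete $W$ and any finite measure $Q$ that is positive on its support,

$$I(X;W)\le\mathbb E\log\frac{P(W|X)}{Q(W)}+\log\|Q\|.$$

Apply this conditionally on $Z$, with $W=(\Gamma,\Lambda)$, and note that $\mathbb E\log\|Q_Z\|\le0$ by Jensen's inequality. Since $A'$ is a function of $(\Gamma,\Lambda,Z)$, and $P(\Gamma,\Lambda|X,Z)=\rho(X,A')/(b_{J'}S)$, we obtain

$$\begin{aligned}\mathbb E\,I(P_X,V)&=I(X;A'|Z)\le I(X;\Gamma,\Lambda|Z)\\&\le\mathbb E\log\frac{\rho(X,A')\,K}{S\,P_\Gamma(\Gamma)\,P_J(J')}\\&=I(X;A)+H(J)+H(\Gamma)+\mathbb E\log\frac KS.\end{aligned}$$

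By (19), property 3 holds with

$$\eta_K=g\Big(\frac1{q_K}-1\Big)-\log\Big(1-\frac1{2\sqrt K}\Big).$$

Finally, $\eta_1=g(3)+1<4.25$, and $\eta_K\to0$ because $q_K\to1$. ∎
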